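# Patience in Place of Adaptivity in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin and Singh showed that a learner who can place an agent in any environment recovers the agent's reward on $d$ states, to accuracy $\epsilon$, from $O(\log(d/\epsilon))$ optimal policies. Each of their environments depends on what the agent did in the earlier ones. We ask how many environments are needed if all must be fixed in advance. The answer turns on the agent's discount factor $\gamma$, which plays no part in the adaptive bound. With two actions it is
$$1+\frac{\sqrt{1-\gamma}+2^{-d}}{\epsilon}$$
up to a factor $O(d^3)$ in either direction, with or without randomization. We then show that a sufficiently patient agent can be made to carry out the learner's binary search as part of its own planning. In that case $O(\log(1/\epsilon))$ fixed environments suffice, which is optimal even for adaptive learners. Finally, extra states cannot replace patience: for every $d$, at least $\sqrt{(1-\gamma)/\epsilon}$ fixed environments are needed, up to a factor $O(\log(d/\epsilon))$.

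## 1 Introduction

Inverse reinforcement learning (IRL) seeks an agent's reward function given its optimal behavior [11]. One policy in one environment leaves the reward largely undetermined. Amin and Singh [2] showed that an *omnipotent experimenter*, who may choose the transition dynamics freely, can remove all of this ambiguity except the choice of origin and unit. Their algorithm finds a best and a worst state. It then runs a binary search for the gamble between those two that each other state is worth.

A binary search requires the experimenter to rebuild the environment after every observation, and separately for every agent. A standardized test or a pre-registered study cannot do this. Amin and Singh observed in simulation that non-adaptive choices of maze do worse than adaptive ones. How much must the *best* non-adaptive experimenter lose?

One might expect an exponential loss, since locating a number with fixed thresholds takes about $1/\epsilon$ of them. But a state of an MDP is not a fixed threshold. The choice made there depends on the choices the agent intends to make later, so a fixed environment can pose questions that depend on the answers to other questions. We measure how much adaptivity can be borrowed in this way.

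Our first contribution is a construction in which each of $L$ states halves the range of an unknown reward. Each halving also divides the agent's stakes by four. The states that do the halving carry unknown rewards of their own, of relative weight $1-\gamma$. The process therefore stops when $4^{-L}\approx1-\gamma$, having saved a factor of $1/\sqrt{1-\gamma}$. For a sufficiently patient agent we obtain $O(\log(1/\epsilon))$ fixed environments, which also removes the $\log d$ from the adaptive bound of [2].

Our second contribution is a proof that no environment, whatever its cycles or transition probabilities, improves on this square root. The main tool is an anti-concentration inequality for optimal values under random state rewards, with only logarithmic dependence on the horizon.

That lower bound loses a polynomial in $d$. Our third contribution is a different lower bound, by an entropy argument, that loses only a logarithm. It shows that a polylogarithmic number of fixed environments requires a horizon of nearly $1/\epsilon$ or more, however many states are available.

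**Most Closely Related Work.** Later work on choosing environments for IRL has also been adaptive. Amin, Jiang and Singh [1] use $O(\log(1/\epsilon))$ adaptive tasks in a model where the learner can add known rewards. Kleine Buening et al. [8] and Villin et al. [14] select dynamics sequentially from a given family. For entropy-regularized agents, a few fixed environments can identify the reward exactly [5, 12], but there the learner sees real-valued action probabilities. We know of no earlier bounds for fixed designs in the model of [2], where each observation is a finite string.

The gap between inverse-linear error for fixed linear thresholds and exponentially small error for adaptive ones is well known in one-bit sensing [3]. That lower bound does not apply here, because the agent's comparisons are nonlinear in the reward.

Repeated folding is borrowed from Ben-Tal and Nemirovski's approximation of the disc [4] and Telgarsky's depth separations [13]. Dong et al. [6] build MDPs whose values have exponentially many pieces as functions of a continuous state, and Gaubert and Vlassopoulos [7] represent ReLU networks as two-player games. In those constructions the designer sets the rewards, whereas ours are all unknown.

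Li et al. [10, Lemma 6] prove anti-concentration of action gaps when every state-action reward is perturbed, at the cost of a factor $1-\gamma$. We can perturb only state rewards, and cannot afford that factor.

## 2 Setting and Preliminaries

We use the policy observation setting of [2]. There are states $S=\{1,\dots,d\}$, actions $\{1,\dots,k\}$ and a known discount factor $\gamma\in(0,1)$. An environment is a list of stochastic matrices $P_1,\dots,P_k$, and a reward is a vector $R\in\mathbb R^d$. Write
$$\eta=1-\gamma,\qquad H=1/\eta .$$
Throughout, $d\ge4$, $k\ge2$ and $0<\epsilon\le1/4$. Logarithms are natural unless marked, $c$ and $C$ denote positive absolute constants, and $\mathbf e_s$ is the point mass at $s$.

The optimal value $V=V(R)$ is the unique solution of $V=R+\gamma\max_aP_aV$. For a policy $\pi$, the matrix $G_\pi=(I-\gamma P_\pi)^{-1}$ is nonnegative with row sums $H$, and $V(R)=\max_\pi G_\pi R$ coordinatewise. Hence each coordinate of $V$ is convex, positively homogeneous and $H$-Lipschitz in $\|\cdot\|_\infty$, and lies between $H\min R$ and $H\max R$. A policy $\pi$ is optimal exactly when $(P_\pi-P_a)G_\pi R\ge0$ for all $a$ [11].

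Let $\pi_R$ be the policy that takes the lowest-numbered optimal action in each state. Number the triples $(s,a,b)$ with $a<b$ as $i=1,\dots,n$, so that $n\le dk^2/2$. For the $i$th triple put
$$s_i=s,\qquad u_i=P_b(s,\cdot)-P_a(s,\cdot),\qquad \Delta_i=\langle u_i,V\rangle .$$
The bits $\mathbf 1[\Delta_i>0]$ determine $\pi_R$.

Translation and positive scaling of $R$ do not change the optimal policies [2, Theorem 2]. The learner's target is therefore the *canonical* reward $[R]=(R-\min R)/(\max R-\min R)$, defined for non-constant $R$.

## 3 On Adaptivity

**Definition 1.** A *design* of size $m$ is a list of $m$ environments, together with a decoder that maps $m$ policies to a vector $\hat R$. It *$\epsilon$-identifies* if $\|\hat R-[R]\|_\infty\le\epsilon$ for every non-constant $R$ and every choice of optimal policies. Let $N$ be the least size of such a design.

Our lower bounds hold for an easier task.

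**Definition 2.** Let $N_r$ be the least $m$ for which some distribution over designs of size $m$ has the following property. For each non-constant $R$, if the agent plays $\pi_R$ in every environment, then $\|\hat R-[R]\|_\infty\le\epsilon$ with probability at least $2/3$.

For an upper bound on $N$, it is enough to find a list such that any two canonical rewards with a common optimal policy in each environment are within $\epsilon$. The decoder then returns any consistent canonical reward.

For a lower bound, say that a list *separates* $R$ and $R'$ if $\pi_R\ne\pi_{R'}$ in one of its environments. A random design as in Definition 2 succeeds on both rewards with probability at least $1/3$. Thus
$$\|[R]-[R']\|_\infty>2\epsilon\quad\Longrightarrow\quad \Pr[R\text{ and }R'\text{ are separated}]\ge\tfrac13. \tag{1}$$
In particular $N_r\ge1$.

Our main result determines both quantities up to a polynomial in $d$. Put
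$$\Lambda=1+\frac{\sqrt{1-\gamma}+2^{-d}}{\epsilon}.$$

**Theorem 1.** *For $k=2$ and all $d,\gamma,\epsilon$,*
$$c\,d^{-3}\Lambda\le N_r\le N\le C\,d^{3}\Lambda .$$

For example, let $d$ be polylogarithmic in $1/\epsilon$ and at least $\log_2(1/\epsilon)$. Then polylogarithmically many fixed environments suffice exactly when the horizon $H$ is at least $\epsilon^{-2}$, up to polylogarithmic factors.

The upper bound is proved in Section 4 and the lower bound in Section 5.

## 4 Patient Agent Setting

Our constructions use two actions, and any further actions copy the second. In this section rewards are canonical, and we work with $v=\eta V\in[0,1]^d$. Primes mark quantities belonging to a second reward $R'$.

Every state is either a sink or a fork. At a *sink* both actions stay put, so $v(s)=R(s)$. States with no assigned role are sinks. At a *fork* $w$ between distributions $p$ and $q$, the two actions draw the next state from $p$ and from $q$. Then
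$$v(w)=\max(\langle p,v\rangle,\langle q,v\rangle)+\xi_w,\qquad \xi_w=\eta\big(R(w)-\max(\langle p,v\rangle,\langle q,v\rangle)\big),$$
and so
$$|\xi_w|\le\eta,\qquad |\xi_w-\xi'_w|\le2\eta\|R-R'\|_\infty. \tag{2}$$
Any vector $u$ with zero sum is a positive multiple of some $p-q$. A fork can therefore *test* $u$, meaning that its action reveals $\langle u,v\rangle\ge0$ or $\langle u,v\rangle\le0$.

### 4.1 Ladders

A *ladder* of length $L$ is built from input distributions $p_0,q_0$, reference distributions $r^+,r^-$ and unused states $w_0,\dots,w_{L-1}$. Let $b_0=1$ and $b_{j+1}=4b_j+1$. Make $w_j$ a fork between $p_j$ and $q_j$, where
$$p_{j+1}=\frac{4b_j\mathbf e_{w_j}+r^-}{b_{j+1}},\qquad q_{j+1}=\frac{2b_j(p_j+q_j)+r^+}{b_{j+1}}.$$
In effect, $w_{j+1}$ asks whether the agent would pay a small fee to make the choice at $w_j$ itself, rather than have a coin make it. Since $b_j\le\frac43 4^j$,
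$$\sum_{j<L}2^{-j-1}\cdot4b_j\le3(2^L-1). \tag{3}$$
Fix a scale $\rho>0$ and define
$$x_j=\frac{b_j\langle p_j-q_j,v\rangle}{\rho},\qquad \nu_j=\frac{4b_j\xi_{w_j}}{\rho}+1-\frac{\langle r^+-r^-,v\rangle}{\rho}.$$

**Lemma 1.** *(a) If $|x_0|\le1$, then $|x_L|\le1+2^L\sum_{j<L}2^{-j-1}|\nu_j|$.*

*(b) If $R$ and $R'$ have a common optimal policy, then*
$$|x_0-x_0'|\le2^{-L}|x_L-x_L'|+\sum_{j<L}2^{-j-1}|\nu_j-\nu_j'| .$$

*Proof.* We have $v(w_j)-\frac12\langle p_j+q_j,v\rangle=\frac12|\langle p_j-q_j,v\rangle|+\xi_{w_j}$. Substituting this into the definitions gives a perturbed tent map:
$$x_{j+1}=2|x_j|-1+\nu_j .$$
Hence $(|x_{j+1}|-1)_+\le2(|x_j|-1)_++|\nu_j|$, which gives (a).

A common action at $w_j$ implies $x_jx_j'\ge0$. Therefore
$$|x_j-x_j'|=\big||x_j|-|x_j'|\big|\le\tfrac12|x_{j+1}-x_{j+1}'|+\tfrac12|\nu_j-\nu_j'|,$$
which gives (b). ∎

### 4.2 A Design for Every Discount Factor

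The first design folds for as long as the agent's patience allows, and finishes with fixed thresholds. Let $L$ be the largest integer in $[1,d-4]$ with $12\cdot4^L\eta\le1$, or $0$ if there is none. Either $L=d-4$ or $48\cdot4^L\eta>1$, so $2^{-L}\le16(2^{-d}+\sqrt\eta)$.

Let $\Theta$ be the set of multiples of $\epsilon2^{L-1}$ in $[-2,2]$. Then $|\Theta|\le1+8\cdot2^{-L}/\epsilon\le128\Lambda$. The design has two kinds of environment.

1. For each pair $s\ne t$, make $s$ and $t$ sinks and let a third state test $\mathbf e_s-\mathbf e_t$.
2. For each triple of distinct states $(z,s^+,s^-)$ and each $\theta\in\Theta$, make the three states sinks. Build a ladder of length $L$ with $p_0=\mathbf e_{s^+}$, $q_0=\mathbf e_z$ and $r^\pm=\mathbf e_{s^\pm}$. Let one more state test $b_L(p_L-q_L)-\theta(r^+-r^-)$.

**Theorem 2.** *$N\le129\,d^3\Lambda$.*

*Proof.* The size bound is immediate. Suppose $R$ and $R'$ have a common optimal policy in each environment, and $\delta=\|R-R'\|_\infty>0$.

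By the environments of the first kind, $(R(s)-R(t))(R'(s)-R'(t))\ge0$ for all $s,t$. So a maximizer $s^+$ of $R+R'$ has reward $1$ under both, and a minimizer $s^-$ has reward $0$ under both. Choose $z$ with $|R(z)-R'(z)|=\delta$, and consider the environments for $(z,s^+,s^-)$ with $\rho=1$.

Here $x_0=1-R(z)$ and $\nu_j=4b_j\xi_{w_j}$, and the values on the ladder do not depend on $\theta$. By (2), (3) and Lemma 1(a), both $x_L$ and $x_L'$ lie in $[-2,2]$. The final tests show that no $\theta\in\Theta$ lies strictly between them, so $|x_L-x_L'|\le\epsilon2^{L-1}$. Lemma 1(b) now gives
$$\delta\le\epsilon/2+6\eta(2^L-1)\delta\le\epsilon/2+\delta/2 .$$
Hence $\delta\le\epsilon$. ∎

### 4.3 A Design of Logarithmic Size

The factor $d^3$ came from guessing the extreme states and from treating one state $z$ at a time. A more patient agent can compute the range of its own reward, and many ladders can share the result.

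Put $L=\lceil\log_2(4/\epsilon)\rceil$ and assume $d\ge\max(96,2L+2)$. Partition $S$ into $32$ *blocks* whose sizes differ by at most one. Separately, partition $S$ into at most $4L+4$ *batches* of size at most $d/(2L+2)$. There is one environment for each union $U=\{y_1,\dots,y_\ell\}$ of four blocks and each batch $Z$. Note that $\ell\le d/6$. The states of $U\cup Z$ are sinks.

Set $M_1=T_1=y_1$. For $1\le j<\ell$, take two unused states:

- $M_{j+1}$ is a fork between $\mathbf e_{M_j}$ and $\mathbf e_{y_{j+1}}$.
- $T_{j+1}$ is a fork between the uniform distribution on $\{y_1,\dots,y_j\}$ and $\frac{j-1}{j}\mathbf e_{T_j}+\frac1j\mathbf e_{y_{j+1}}$.

By induction and (2), $v(M_j)$ is within $j\eta$ of the largest of $R(y_1),\dots,R(y_j)$. Likewise, for $j\ge2$, $v(T_j)$ is within $j\eta$ of the average of these numbers after a smallest one is deleted. Let $r^+=\frac1\ell\mathbf e_{M_\ell}+\frac{\ell-1}{\ell}\mathbf e_{T_\ell}$, and let $r^-$ be uniform on $U$. Then
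$$\Big|\langle r^+-r^-,v\rangle-\frac{\max_UR-\min_UR}{\ell}\Big|\le\ell\eta. \tag{4}$$

For each $z\in Z$, build a ladder of length $L$ with these references and with inputs $p_0=\frac1\ell\mathbf e_{M_\ell}+\frac{\ell-1}\ell\mathbf e_z$ and $q_0=\mathbf e_z$. In all, at most $3\ell+|Z|(L+1)\le d$ states are used.

**Theorem 3.** *If $d\ge C\log(1/\epsilon)$ and $H\ge204\,d^2/\epsilon^2$, then $N=O(\log(1/\epsilon))$.*

*Proof.* There are at most $\binom{32}{4}(4L+4)$ environments. Suppose $R$ and $R'$ have a common optimal policy in each. Some $U$ contains a maximizer and a minimizer of each reward. Fix any $z$, and consider its ladder for this $U$ with $\rho=1/\ell$.

Here $x_0=v(M_\ell)-R(z)$, which lies in $[-1,1]$ and is within $d\eta$ of $1-R(z)$. By (2)–(4),
$$\sum_{j<L}2^{-j-1}|\nu_j|\le B:=3\cdot2^Ld\eta+d^2\eta .$$
The same statements hold for $R'$. Using both parts of Lemma 1 and $2^L\le8/\epsilon$,
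$$|R(z)-R'(z)|\le2d\eta+2^{1-L}+4B\le\epsilon/2+102\,d^2\eta/\epsilon\le\epsilon. \qquad∎$$

With two actions, no deterministic adaptive learner does better by more than a constant factor. There are at least $(3\epsilon)^{-(d-2)}$ canonical rewards at mutual distance at least $3\epsilon$, and $m$ experiments have at most $2^{dm}$ outcomes.

## 5 Impatient Agent Setting

We now allow arbitrary environments and any number $k$ of actions. Each gap $\Delta_i$ is a difference of convex functions with slopes $O(H)$. If it oscillates $K$ times along a unit segment, its typical amplitude should be $O(H/K^2)$. So $K$ should not much exceed $\sqrt H$, provided that gaps are rarely small. We first prove this proviso.

### 5.1 Anti-Concentration of Values

We smooth the Bellman equation. For $\beta>0$, let $V^\beta(R)$ be the unique solution of
$$V^\beta(s)=R(s)+\frac\gamma\beta\log\sum_a\exp\big(\beta(P_aV^\beta)(s)\big).$$
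By contraction, $\|V^\beta-V\|_\infty\le H\log(k)/\beta$.

Let $p_a(s)$ be the probabilities proportional to $\exp(\beta(P_aV^\beta)(s))$, and let $\bar P(s,\cdot)=\sum_ap_a(s)P_a(s,\cdot)$. By the inverse function theorem, $V^\beta$ is smooth with Jacobian $G=(I-\gamma\bar P)^{-1}$. For the $i$th triple $(s,a,b)$, put $\Delta_i^\beta=\langle u_i,V^\beta\rangle$ and $\lambda_i=\beta p_a(s)p_b(s)$.

Write $\partial_t$ for differentiation in $R(t)$. Differentiating the weights $p_a(s)$ gives, for any fixed vector $z$,
$$\partial_t(\bar Pz)(s)=\sum_{i:\,s_i=s}\lambda_i\langle u_i,z\rangle\,\partial_t\Delta_i^\beta. \tag{5}$$
Differentiating $\partial_tV^\beta=\mathbf e_t+\gamma\bar P\,\partial_tV^\beta$ once more and using (5),
$$\partial_t^2V^\beta(s)=\gamma\sum_iG(s,s_i)\,\lambda_i\,(\partial_t\Delta_i^\beta)^2\ge0. \tag{6}$$

**Lemma 2.** *Let $R$ be standard Gaussian in $\mathbb R^d$, and let $D=k^2d^2\log(eH)$. In every environment and for every $u\ne0$, both $\langle u,V^\beta(R)\rangle$ and $\langle u,V(R)\rangle$ have densities bounded by $D/\|u\|_1$.*

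*Proof.* We use the integration-by-parts bound for densities familiar from Malliavin calculus, and then show that the resulting constant bounds itself. For $z\in[-1,1]^d$, consider the vector field $X_z(R)=(I-\gamma\bar P)z$. Put
$$D_*=\sup_z\mathbb E\,\big|\langle X_z,R\rangle-\operatorname{div}X_z\big| .$$
This is finite, since for fixed $\beta$ the fields and their first derivatives are bounded.

Let $f=\langle u,V^\beta\rangle$ and $z=\operatorname{sign}(u)$. Then $\langle\nabla f,X_z\rangle=u^\top GX_z=\|u\|_1$. For smooth nondecreasing $F:\mathbb R\to[0,1]$ with bounded derivative, Gaussian integration by parts gives
$$\|u\|_1\,\mathbb E F'(f)=\mathbb E\big[F(f)\,(\langle X_z,R\rangle-\operatorname{div}X_z)\big]\le D_*. \tag{7}$$

We need two estimates. First, $\lambda_i\le\beta p_ap_b/(p_a+p_b)^2=F'(\Delta_i^\beta)$ for $F(x)=1/(1+e^{-\beta x})$. Since $\|u_i\|_1\le2$, inequality (7) gives
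$$\sum_i\|u_i\|_1^2\,\mathbb E\lambda_i\le2nD_*. \tag{8}$$

Second, take $t=s$ in (6). As $\partial_sV^\beta(s)=G(s,s)$,
$$\gamma\sum_{i:\,s_i=s}\lambda_i(\partial_s\Delta_i^\beta)^2\le\partial_s\log G(s,s).$$
Since $1\le G(s,s)\le H$, the right side has Lebesgue integral at most $\log H$ over $R(s)\in\mathbb R$. The one-dimensional Gaussian density is below $1$, so summing over $s$ gives
$$\gamma\sum_i\mathbb E\,\lambda_i(\partial_{s_i}\Delta_i^\beta)^2\le d\log H. \tag{9}$$

Now $\|X_z\|_\infty\le2$, and (5) gives $|\operatorname{div}X_z|\le\gamma\sum_i\lambda_i\|u_i\|_1|\partial_{s_i}\Delta_i^\beta|$. By Cauchy–Schwarz, (8) and (9),
$$D_*\le2d+\sqrt{2nD_*\cdot d\log H}\le2d+D_*/2+nd\log H .$$
Hence $D_*\le4d+2nd\log H\le D$.

In (7), $F'$ can be any smooth compactly supported probability density. This proves the claim for $V^\beta$. Letting $\beta\to\infty$ in the bound $\|u\|_1\mathbb EF'(f)\le D$ proves it for $V$. ∎

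### 5.2 The Square Root Is Necessary

Combining Lemma 2 with convexity bounds how often the policy changes.

**Lemma 3.** *Let $R$ be standard Gaussian and $0<t\le1$. In every environment,*
$$\Pr\big[R(1)\in[-1,0]\text{ and }\pi_R\ne\pi_{R+t\mathbf e_1}\big]\le2k^3d^2\,t\sqrt{H\log(eH)} .$$

*Proof.* Fix $i$ with $u_i\ne0$, put $f=\Delta_i^\beta$, and let $F$ be as in (7). By (6), each $\partial_1V^\beta(s)$ is nondecreasing in $R(1)$, and it lies in $[0,H]$. Integrating by parts along any line parallel to $\mathbf e_1$,
$$\int F'(f)(\partial_1f)^2\le2\sup|\partial_1f|+\int|\partial_1^2f|\le3H\|u_i\|_1 .$$
The same bound therefore holds for the Gaussian expectation. By Cauchy–Schwarz and Lemma 2,
$$\mathbb E|\partial_1F(f)|\le\sqrt{\mathbb EF'(f)\cdot\mathbb E\big[F'(f)(\partial_1f)^2\big]}\le\sqrt{3HD}.$$
The Gaussian density varies by a factor less than $2$ on $[-1,1]$. Integrating along the segment from $R$ to $R+t\mathbf e_1$ gives
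$$\mathbb E\Big[\mathbf 1[R(1)\in[-1,0]]\;\big|F(f(R+t\mathbf e_1))-F(f(R))\big|\Big]\le2t\sqrt{3HD}.$$
Let $\beta\to\infty$, and then let $F\to\mathbf 1_{(0,\infty)}$ pointwise. By bounded convergence, the left side becomes the probability that $R(1)\in[-1,0]$ and the bit $\mathbf 1[\Delta_i>0]$ changes. Sum over the $n\le dk^2/2$ bits. ∎

**Theorem 4.** *For all $d,k,\gamma,\epsilon$,*
$$N_r\ge\frac{c\sqrt{1-\gamma}}{\epsilon\,k^3d^2\sqrt{\log d\,\log(eH)}}\qquad\text{and}\qquad N_r\ge\frac{k^{-d}}{18\epsilon}.$$

*Proof.* Put $t=12\epsilon\sqrt{\log d}$. If $t>1$, the first bound follows from $N_r\ge1$. Otherwise draw a standard Gaussian $R$, independently of the design. With probability at least $c$,
$$R(1)\in[-1,0],\quad R(2)\in[1,2],\quad R(3)\in[-2,-1],\quad\|R\|_\infty\le2\sqrt{\log d}.$$
On this event, $R$ and $R+t\mathbf e_1$ have the same maximum and minimum, and their canonical forms differ by at least $3\epsilon$. By (1), Lemma 3 and a union bound over the environments,
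$$c/3\le N_r\cdot2k^3d^2\,t\sqrt{H\log(eH)} .$$

For the second bound, note that in each environment the sets $\{R:\pi_R=\pi\}$ are cut out by strict and weak linear inequalities, so they are convex. The policy therefore changes fewer than $k^d$ times along the segment $(x,1,0,\dots,0)$, $0\le x\le1$. By (1), each of the $\lfloor1/(3\epsilon)\rfloor\ge1/(6\epsilon)$ pairs of consecutive multiples of $3\epsilon$ is separated with probability at least $1/3$. Hence $N_rk^d\ge1/(18\epsilon)$. ∎

*Proof of Theorem 1.* The upper bound is Theorem 2. If $\sqrt\eta\ge2^{-d}$, then $\log(eH)\le2d$, and the first bound of Theorem 4 gives $N_r\ge c\sqrt\eta/(\epsilon d^3)$. Otherwise use the second bound. Combine either with $N_r\ge1$. ∎

### 5.3 Many States

Theorem 4 says nothing once $d^2$ exceeds $1/\epsilon$, and there is a reason to take that regime seriously. An experimenter with many states can replace each fork by a large group of forks, so that their unknown rewards tend to average out. One might hope to reach a logarithmic design in this way, without a patient agent. The next theorem rules this out.

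**Theorem 5.** *For all $d,k,\gamma,\epsilon$,*
$$N_r\ge\frac{c}{k^{3/2}\log(d/\epsilon)}\sqrt{\frac{1-\gamma}{\epsilon}} .$$

The proof uses the fact that the policy regions, viewed in the coordinates $V$, are cut out by hyperplanes. The change of coordinates from $R$ to $V$ can distort volume by a factor exponential in $d$. However, the distortion depends only on the policy. Its logarithm therefore cancels in expectation between two rewards whose policies have the same law. The appendix gives the details.

## 6 Conclusions

An agent's horizon can stand in for an experimenter's adaptivity, and the rate of exchange is a square root. Up to polynomial factors in $d$, a horizon $H$ divides the number of fixed two-action environments by $\min(\sqrt H,2^d)$, until only polynomially many in $d$ remain. A horizon of order $d^2/\epsilon^2$ makes adaptivity unnecessary once there are $C\log(1/\epsilon)$ states. The lower bounds cover every restricted experimenter as well, including those who draw random mazes as in [2].

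We have not determined the exact dependence on $d$. In particular, for fixed $\gamma$ and $d$ polynomially large in $1/\epsilon$, we do not know whether the exponent $1/2$ of $1/\epsilon$ in Theorem 5 is the right one.

## Appendix: Proof of Theorem 5

We begin with a fact about hyperplanes. Counting cells through their nearest faces follows the idea of projection volumes [9].

**Lemma 4.** *Let $\chi(x)=(\mathbf 1[\langle a_i,x\rangle>t_i])_{i\le n}$ for $x\in\mathbb R^d$. Let $Z$ be Gaussian with any mean and covariance $\alpha^2I$. Let $q(\cdot\mid Z)$ be the law of $\chi(X)$ when $X\sim\mathcal N(Z,\omega^2I)$. Then*
$$\mathbb E\sum_{b\in\{0,1\}^n}q(b\mid Z)^{1/2}\le(1+\sqrt2\,\omega/\alpha)^n .$$

*Proof.* Discard the indices with $a_i=0$. The left side is then continuous in the offsets $t_i$. So we may take them generic, in the sense that hyperplanes with a common point have linearly independent normals.

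Consider a pattern $b$ whose cell has nonempty interior. Let $y$ be the point of the closed cell nearest to $Z$, and let $\mathcal I$ index the hyperplanes through $y$. The optimality conditions give
$$Z-y=\sum_{i\in\mathcal I}\theta_ia_i,\qquad\theta_i\le0\text{ if }b_i=1,\qquad\theta_i\ge0\text{ if }b_i=0 .$$
Thus $y$ is the projection of $Z$ onto the intersection $\mathcal F_{\mathcal I}$ of those hyperplanes, where $\mathcal F_\emptyset=\mathbb R^d$.

For each $\mathcal I$, the coefficients $\theta_i$ of this projection are nonconstant affine functions of $Z$, so almost surely none vanishes. Given $Z$, the set $\mathcal I$ then determines $b$: the bits in $\mathcal I$ are read from the signs of the $\theta_i$, and the others from $\chi(y)$.

The cell lies in a half-space at distance $\|Z-y\|_2$ from $Z$ whenever $y\ne Z$, so
$$q(b\mid Z)^{1/2}\le\exp\big(-\operatorname{dist}(Z,\mathcal F_{\mathcal I})^2/(4\omega^2)\big).$$
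The component of $Z$ normal to $\mathcal F_{\mathcal I}$ has density at most $(2\pi\alpha^2)^{-|\mathcal I|/2}$. So for each fixed $\mathcal I$ the right side has expectation at most $(\sqrt2\,\omega/\alpha)^{|\mathcal I|}$. Sum over $\mathcal I$. ∎

Let $Y,g_1,g_2$ be independent standard Gaussians in $\mathbb R^d$. For $0<\tau\le\sigma/2$, define
$$R^\pm=Y+\sigma g_1\pm\tau g_2,\qquad\Gamma=H\sqrt{2\log d},\qquad\kappa=3(k+1)\sigma\Gamma .$$
Given $Y$ and $R^-$, the vector $R^+$ is Gaussian with covariance $\omega^2I$. Given $Y$ alone, the conditional mean $\mathbb E[R^+\mid Y,R^-]$ is Gaussian with covariance $\alpha^2I$. Here
$$\omega^2=\frac{4\sigma^2\tau^2}{\sigma^2+\tau^2},\qquad\alpha^2=\frac{(\sigma^2-\tau^2)^2}{\sigma^2+\tau^2},\qquad\text{so}\quad\omega\ge\tau,\quad\frac{\sqrt2\,\omega}{\alpha}\le\frac{4\tau}\sigma. \tag{10}$$
Write $\operatorname{Ent}$ for Shannon entropy.

**Lemma 5.** *If $\kappa\le1/4$, then in every environment*
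$$\operatorname{Ent}(\pi_{R^+}\mid Y,R^-)\le8n\tau/\sigma+Cd\kappa\log(1/\kappa).$$

*Proof.* **Step 1: straightening the policy regions.** Let $P=P_{\pi_Y}$ and $G=G_{\pi_Y}$, and define
$$B(R)=V(R)-GR,\qquad W(R)=(I-\gamma P)V(R)=R+(I-\gamma P)B(R).$$
Each coordinate $B_s$ is convex and nonnegative. The map $V$ is a piecewise linear bijection of $\mathbb R^d$, with inverse $x\mapsto x-\gamma\max_aP_ax$. So $W$ is also a piecewise linear bijection. The policy $\pi_R$ is determined by $\chi(W(R))$, where $\chi(x)=(\mathbf 1[\langle G^\top u_i,x\rangle>0])_{i\le n}$.

For $x=(x_1,x_2)\in\mathbb R^{2d}$, write $X^\pm(x)=Y+\sigma x_1\pm\tau x_2$. With $g=(g_1,g_2)$ we have $R^\pm=X^\pm(g)$. For fixed $Y$, define a piecewise linear bijection $T$ of $\mathbb R^{2d}$ by
$$X^\pm(T(x))=W(X^\pm(x)).$$

**Step 2: the Jacobian cancels.** Almost surely, the Jacobian determinant of $T$ at $g$ is
$$\operatorname{Jac}T(g)=\frac{\det(I-\gamma P_{\pi_Y})^2}{\det(I-\gamma P_{\pi_{R^+}})\,\det(I-\gamma P_{\pi_{R^-}})}>0 .$$
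Each of $R^\pm$ is distributed as a positive multiple of $Y$, and scaling does not change the policy. The three policies therefore have the same law, and
$$\mathbb E\log\operatorname{Jac}T(g)=0. \tag{11}$$

**Step 3: $T$ moves points very little.** Let $f_s(t)=B_s(Y+\sigma g_1+tg_2)$. We have $GY=V(Y)$, the matrix $G$ is independent of $g$, and $\mathbb E\,V(Y)(s)\le H\,\mathbb E\max Y\le\Gamma$. By homogeneity, for $|t|\le\sigma$,
$$\mathbb Ef_s(t)=\big(\sqrt{1+\sigma^2+t^2}-1\big)\,\mathbb E\,V(Y)(s)\le\sigma^2\Gamma .$$
Since $f_s$ is convex and nonnegative,
$$\frac{|f_s(\tau)-f_s(-\tau)|}{2\tau}\le\frac{f_s(\sigma)+f_s(-\sigma)}{\sigma}.$$
The two halves of $T(g)-g$ are obtained by applying $I-\gamma P$ to the vectors
$$\frac{f(\tau)+f(-\tau)}{2\sigma}\qquad\text{and}\qquad\frac{f(\tau)-f(-\tau)}{2\tau}.$$
Their coordinates have expected absolute value at most $\sigma\Gamma$ and $2\sigma\Gamma$ respectively. Moreover $\|(I-\gamma P)y\|_1\le\sum_sw_s|y(s)|$ for every $y$, where the weights $w_s=1+\sum_{a,s'}P_a(s',s)$ are deterministic and sum to $(k+1)d$. Hence
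$$\mathbb E\|T(g)-g\|_1\le\kappa d .$$

Write $T(g)-g=J+r$, where $J\in\mathbb Z^{2d}$ is a nearest integer vector. Then $\mathbb E\|J\|_1\le2\kappa d$, $\mathbb E\|r\|_1\le\kappa d$ and $\|r\|_\infty\le1/2$. For the probability distribution $\mu(j)=\big(\frac{1-\kappa}{1+\kappa}\big)^{2d}\kappa^{\|j\|_1}$ on $\mathbb Z^{2d}$, it follows that
$$\mathbb E[-\log\mu(J)]\le Cd\kappa\log(1/\kappa). \tag{12}$$
Put $M=\sqrt{2\log(1/\kappa)}$. Each coordinate of $g$ satisfies $\mathbb E(|g(l)|-M)_+\le\kappa$, so
$$\mathbb E\,\frac{\|g+r\|_2^2-\|g\|_2^2}{2}\le(M+1)\,\mathbb E\|r\|_1+\sum_l\mathbb E(|g(l)|-M)_+\le Cd\kappa\log(1/\kappa). \tag{13}$$

**Step 4: change of measure.** This step is the usual Donsker–Varadhan argument. Fix $Y$ and $j\in\mathbb Z^{2d}$. For $x\sim\mathcal N(j,I)$, let $q_j(\cdot\mid y)$ be the law of $\chi(X^+(x))$ given $X^-(x)=y$. Put
$$Q_j(x)=q_j\big(\chi(X^+(x))\mid X^-(x)\big),$$
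which is positive almost everywhere. Let $\varphi$ be the standard Gaussian density on $\mathbb R^{2d}$. Shifting the mean to $j$ does not affect (10), so Lemma 4 gives
$$\int\varphi(x-j)\,Q_j(x)^{-1/2}\,dx\le e^{4n\tau/\sigma}.$$
Bounding the term $j=J$ by the sum over all $j$, and substituting $x=T(g)$, we obtain
$$\mathbb E\left[\frac{\mu(J)\,\varphi(T(g)-J)\,Q_J(T(g))^{-1/2}\operatorname{Jac}T(g)}{\varphi(g)}\;\middle|\;Y\right]\le e^{4n\tau/\sigma}.$$
Average over $Y$ and apply Jensen's inequality to the logarithm. Since $T(g)-J=g+r$, equations (11)–(13) give
$$\mathbb E[-\log Q_J(T(g))]\le8n\tau/\sigma+Cd\kappa\log(1/\kappa).$$

Finally, $(j,b)\mapsto\mu(j)\,q_j(b\mid W(R^-))$ is a probability distribution that depends only on $(Y,R^-)$. Its value at $(J,\chi(W(R^+)))$ is $\mu(J)Q_J(T(g))$. Entropy is at most cross-entropy, so
$$\operatorname{Ent}\big(J,\chi(W(R^+))\mid Y,R^-\big)\le\mathbb E\big[-\log\mu(J)-\log Q_J(T(g))\big].$$
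The lemma follows, since $\chi(W(R^+))$ determines $\pi_{R^+}$. ∎

*Proof of Theorem 5.* Let $m=N_r$. Choose $\sigma$ so that $\kappa=1/(4m\log(4m))$, and let $\tau=\sigma/(k^2m)$. Give the agent the reward $R^+$. By averaging, some fixed design of size $m$ succeeds with probability at least $2/3$.

Let $O$ be the list of observed policies. Summing Lemma 5 over the environments gives $\operatorname{Ent}(O\mid Y,R^-)\le C_1d$ for an absolute constant $C_1$.

Call an outcome *likely* if its probability given $(Y,R^-)$ is at least $e^{-6C_1d}$. There are at most $e^{6C_1d}$ likely outcomes. By Markov's inequality, $O$ is likely with probability at least $5/6$.

The coordinates of $R^+$ have variance at most $3$, so $\mathbb E(\max R^+-\min R^+)\le2\sqrt{6\log d}$. Again by Markov's inequality, this range is at most $\rho=30\sqrt{\log d}$ with probability at least $5/6$.

With probability at least $1/3$, both events occur and the design succeeds. Then $R^+$ is within Euclidean distance $\epsilon\rho\sqrt d$ of a plane containing the span of the all-ones vector and $\hat R(O)$. Given $(Y,R^-)$, the likely outcomes supply at most $e^{6C_1d}$ such planes.

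By (10), the component of $R^+$ normal to any one plane has conditional density at most $(2\pi\tau^2)^{-(d-2)/2}$. A ball of radius $a$ in $\mathbb R^p$ has volume at most $(a\sqrt{2\pi e/p})^p$. Therefore
$$\tfrac13\le e^{6C_1d}\,(3\epsilon\rho/\tau)^{d-2}.$$
Since $d-2\ge d/2$, this gives $\tau\le C\epsilon\sqrt{\log d}$. On the other hand, our choices give
$$\tau=\frac1{12(k+1)k^2\,\Gamma\,m^2\log(4m)} .$$
Hence
$$m^2\log(4m)\ge\frac{c\,(1-\gamma)}{k^3\,\epsilon\log d}.$$
If $m>1/\epsilon$, the theorem is immediate. Otherwise $\log(4m)\le\log(d/\epsilon)$, and the theorem follows by taking square roots. ∎
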